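\documentclass{article}
\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cX}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\EK}{\mathcal E_{\KL}}
\newcommand{\UK}{\mathcal U_{\KL}}
\newcommand{\Cc}{\mathsf C}
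\newcommand{\cc}{\mathsf c}
\newcommand{\bu}{\mathbf u}
\newcommand{\one}{\mathbf 1}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fd}{\mathfrak d}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}

\title{A Sharp Step--Component Threshold for\\ Mixture Reverse Kernels in Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many mixture components $m$ the reverse kernels of a diffusion model need in order to generate in $T$ steps. For targets on $\R^D$ of unit power, smoothed at noise level $\sigma$, and $T=o(D/\log D)$, there is a sharp threshold at $T\log m=D\log(1/\sigma)$. Above it, Gaussian-mixture kernels approximate every conditional target with vanishing KL error. Below it, the worst-case variational gap diverges for every forward process, including state-dependent ones, and for every kernel family of comparable size, however large the denoising network is. For fixed forward processes the same threshold governs the samples of trained models. We also show that DDPM with exact scores needs $\Omega(D)$ steps under any schedule, and that on token sequences random masking with mixture kernels is minimax optimal, leading constant included.
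\end{abstract}

\tableofcontents

\section{Introduction}

Once an architecture is known to be universal, the next question is what approximation costs, and whether one resource can be exchanged for another. A diffusion model \cite{sohl,ho} has two obvious resources: the number $T$ of sequential reverse steps, and the richness of the distribution sampled at each step. This paper computes the rate of exchange between them.

Mixture reverse kernels were proposed because a single Gaussian, or a single product law, fits the true reverse kernel poorly when there are few steps \cite{smd,gms,gabbur,di4c}. Ishtiaque, Haque, Alam and Jahara \cite{ihaj} proved that Gaussian mixtures with $m$ fixed components and neural weights are universal in conditional KL, up to a terminal mismatch, under feature-sufficiency and regularity hypotheses. Their stepwise bound decays no faster than $m^{-1/(2D)}$ and shows no benefit from additional steps. They ask for sharper rates and for an intrinsic dimension in place of $D$. Behind these questions lies the one that motivates the architecture: \emph{how many steps do $m$ components save?}

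We consider a conditional law $\pi^\star(\cdot\mid c)$ and two errors. The output error $\EK$ is the context-averaged KL divergence from the target to the generated law. The path error $\UK\ge\EK$ is the same divergence between whole trajectories. It equals the variational training loss minus its ideal value.

For smoothed targets of unit power the answer is expressed through the capacity $H=D\log(1/\sigma)$ of the smoothing channel. Accurate generation becomes possible at
\[
T\log m=H .
\]
Thus steps remove the curse of dimensionality from the mixture, since $m\approx e^{H/T}$ suffices. On the other hand, polynomially many components save at most a logarithmic factor in the number of steps.

The lower bound is not specific to Gaussians. It uses a Zipf distribution on random points, so the information needed to identify the sampled point is nearly uniform on $[0,H]$. A kernel with $P$ parameters cannot exploit the target until only about $P$ candidates remain. It cannot foresee when this will happen, and a step that reveals much more than $\log P$ nats usually jumps past that moment. The expected overshoot gives
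\begin{equation}\label{eq:g}
\UK\ \ge\ \fg(H/T,\log P)-\text{lower-order terms},\qquad
\fg(x,\rho):=\frac{(x-\rho)_+^2}{2x}.
\end{equation}

We prove: (i) upper bounds for Gaussian-mixture kernels in ambient and intrinsic dimension (Propositions~\ref{prop:upper} and~\ref{prop:intrinsic}); (ii) the bound \eqref{eq:g} for arbitrary architectures (Theorem~\ref{thm:gap}); (iii) total-variation lower bounds for trained models and for DDPM (Theorems~\ref{thm:samples} and~\ref{thm:ddpm}); and (iv) the resulting threshold (Theorem~\ref{thm:main}). On token sequences the function $\fg$ is attained (Theorem~\ref{thm:tokens}).

\paragraph{Scope of the result.}
The statements are worst-case and at population level. The network that computes the kernel parameters is unrestricted. This strengthens the lower bounds, and it means that the upper bounds count components and steps, not neurons. The lower bound on $\UK$ holds for all models. The lower bounds on samples concern DDPM and models that nearly minimize the variational loss over a family containing one extra, fixed reference component. Some such training condition is unavoidable, since an arbitrary transport map generates any target in one step. We make no claim about distilled or adversarially trained generators, or about encoders fitted to the target with far more than $P$ bits.

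\paragraph{Relation to prior work.}
Three lines of work are relevant. The first is the convergence theory of diffusion samplers. DDPM-type samplers need a number of steps at most nearly linear in the dimension \cite{benton,liyan}, and rejection steps give high accuracy at a cost nearly linear in an intrinsic dimension \cite{ccdr}. The lower bound for DDPM in \cite{jiao} has order $\sqrt D$. For unrestricted algorithms with accurate scores, the number of score queries is now known to be $\widetilde\Theta(\sqrt D)$ \cite{xunprice,settling,wangzhang}. Our results show that reaching this rate by enriching variationally trained kernels takes $\exp(\widetilde\Omega(\sqrt D))$ components. The idea of a random codebook of unknown rate comes from Xun and Price \cite{xunprice}; see also \cite{chenwang}. There the codebook is hidden from the sampler. Here the model knows it completely, and the obstruction is the size of the kernel family.

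The second is the analysis of masked diffusion with product kernels through the entropy profile of the data \cite{licai,ccl,lz}. Our token example uses that calculation. We are not aware of an earlier step lower bound that covers mixture kernels of growing size, or arbitrary forward processes.

The third is information theory. Our upper bound is a form of soft covering \cite{wyner,hanverdu,cuff}. Dividing information among steps so that each needs a small codebook is familiar from compression \cite{flamich,theis}.

\paragraph{Organization.}
\S\ref{sec:setup} defines architectures and their size. \S\ref{sec:upper} and \S\ref{sec:lower} develop the upper and lower bounds, \S\ref{sec:main} combines them, and \S\ref{sec:conclusion} lists open problems. Longer proofs are in \S\ref{sec:proofs}, and \S\ref{sec:tokens} works out the token example.

\section{Conditional prediction and diffusion architectures}\label{sec:setup}

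Spaces are standard Borel and logarithms are natural. The symbols $\cc,\Cc$ denote positive absolute constants whose values may change. We write $rf=\int f\,\dd r$. Suprema over function classes are assumed measurable, as is customary in empirical process theory.

\subsection{Forward and backward paths}

We number states in the order of generation: $Y_0$ is noise and $Y_T$ is data.

\begin{definition}[Architecture and model]\label{def:arch}
An \emph{architecture} with $T$ steps on a data space $\cX$ consists of:
\begin{enumerate}[label=(\roman*)]
\item a law for a seed $Y_0$ and a finite set $\cA$ of actions, with histories written $h_t=(y_0,a_1,y_1,\dots,a_t,y_t)$;
\item forward kernels $q_t(\dd y_t\mid x,h_{t-1},a_t)$, where $x\in\cX$ and $q_T=\delta_x$;
\item for every $z=(h_{t-1},a_t)$, a family $\mathcal Q_z$ of laws for $y_t$, called the \emph{head}.
\end{enumerate}
A \emph{model} consists of measurable rules $a_t(c,h_{t-1})\in\cA$ and kernels $p_t(\cdot\mid c,h_{t-1})\in\mathcal Q_z$. It may depend on the target in any way. The architecture is \emph{without feedback} if $|\cA|=1$.
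\end{definition}

Given the context $C$, the forward path draws $X\sim\pi^\star(\cdot\mid C)$, an independent seed, and then $Y_t\sim q_t$. We write $\E^\star$ for its expectation and $r_t^\star$ for the law of $Y_t$ given $(C,h_{t-1})$. The backward path draws the seed and then $Y_t\sim p_t$. Its endpoint has law $\hat\pi(\cdot\mid C)$. Set
\[
\EK:=\E\KL\bigl(\pi^\star(\cdot\mid C)\,\|\,\hat\pi(\cdot\mid C)\bigr),
\qquad
\UK:=\sum_{t=1}^T\E^\star\KL(r_t^\star\,\|\,p_t).
\]
By the chain rule, $\UK$ is the averaged KL divergence between the two path laws. Data processing then gives $\EK\le\UK$.

\begin{remark}[What the definition covers]
Every noising process, Markov or not, has this form: let $q_t$ be the law of a state given the data and the noisier states. A terminal state that is not independent of the data counts as one more step. Actions describe state-dependent step sizes and unmasking orders. They also describe a forward process tuned to the target within a finite family.
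\end{remark}

\subsection{The size of an architecture}

A class $\mathcal G$ of real functions has \emph{pseudo-dimension} at most $V$ if the sets $\{(y,s):g(y)>s\}$, $g\in\mathcal G$, have VC dimension at most $V$. By Sauer's lemma they then cut out at most $(n+1)^V$ subsets of any $n$ pairs \cite{vw}.

\begin{definition}[Size]
Suppose that every member of $\mathcal Q_z$ has a density $g_1+\dots+g_m$ with respect to a $\sigma$-finite measure depending only on $z$. Suppose that the $g_i$ belong to a class $\mathcal G_z$ of nonnegative functions, closed under positive scaling, of pseudo-dimension at most $V\ge1$. The architecture then has \emph{size}
\[
P:=mV+T\log|\cA| .
\]
\end{definition}

The exponentials of a $V$-dimensional linear space, together with their pointwise limits, have pseudo-dimension at most $V$. Hence mixtures of $m$ Gaussians on $\R^D$ with arbitrary weights, means and covariances have $V\le\binom{D+2}2$. Mixtures of product laws on $D$ symbols from an alphabet of size $A$ have $V\le DA+1$. Any head whose member is selected by $B\ge1$ bits has $m=1$ and $V\le\Cc B$.

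\subsection{Smoothed targets and Ornstein--Uhlenbeck noising}

\begin{definition}[Target class]
For $\sigma\in(0,1)$, let $\cP_{D,\sigma}$ consist of the conditional laws of $X=\sqrt{1-\sigma^2}\,U+\sigma Z$ given $C$, where $Z\sim\cN(0,\Id_D)$ is independent of $(C,U)$ and
\begin{equation}\label{eq:power}
\Prob(|U|^2>x)\le 4D\,\Prob(|Z|^2>x)\qquad\text{for all }x\ge0 .
\end{equation}
Put $H:=D\log(1/\sigma)$.
\end{definition}

Condition \eqref{eq:power} is a power constraint. It holds for standard Gaussian $U$ and whenever $|U|^2\le D$, for instance for data in $[-1,1]^D$. It implies $\E f(|U|)\le4D\,\E f(|Z|)$ for nonnegative nondecreasing $f$.

A \emph{schedule} is a sequence $1=\sigma_0>\dots>\sigma_T=\sigma$. Put
\[
b_t=\sqrt{1-\sigma_t^2},\qquad
\beta_t=1-\frac{b_{t-1}^2}{b_t^2},\qquad
\kappa_t=1-\frac{\sigma_t^2}{\sigma_{t-1}^2},\qquad
\gamma_t=\sigma_t^{-2}-\sigma_{t-1}^{-2}.
\]
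The Ornstein--Uhlenbeck (OU) process starts from $Y_T=X$ and draws $Y_{t-1}\sim\cN\bigl(\frac{b_{t-1}}{b_t}Y_t,\beta_t\Id\bigr)$. Then $Y_t=b_tU+\sigma_tZ_t$ with $Z_t$ standard Gaussian, and Gaussian conditioning gives
\begin{equation}\label{eq:bridge}
Y_t=\frac{b_{t-1}}{b_t}Y_{t-1}+\sqrt{\beta_t}\Bigl(\sqrt{\kappa_t}\,\Xi_t(U)+\sqrt{1-\kappa_t}\,Z_t'\Bigr),
\qquad
\Xi_t(u):=\frac{u-b_{t-1}Y_{t-1}}{\sigma_{t-1}},
\end{equation}
where $Z'_t$ is standard Gaussian and independent of $(C,U,h_{t-1})$. Let $r_t^u$ be the Gaussian kernel \eqref{eq:bridge} with $U=u$. If $U\sim\cN(0,\Id)$, then $\Xi_t(U)$ is standard Gaussian given $h_{t-1}$, and the true reverse kernel is $r_t^0=\cN\bigl(\frac{b_{t-1}}{b_t}Y_{t-1},\beta_t\Id\bigr)$. The superscript $0$ always refers to this reference case.

We shall use one Gaussian identity repeatedly. Let $Z,Z'$ be jointly Gaussian standard vectors with cross-covariance $\sqrt{1-\kappa}\,\Id$. Put $B=-\frac D2\log(1-\kappa)$ and $\jmath=B+\frac12(|Z|^2-|Z'|^2)$. The quadratic form has eigenvalues $\pm\frac12\sqrt\kappa$, so
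\begin{equation}\label{eq:mgf}
\E e^{r(\jmath-B)}=(1-r^2\kappa)^{-D/2}\le e^{r^2B}\quad(|r|\le1),
\qquad \Var\jmath=D\kappa\le2B .
\end{equation}

\section{Gaussian-mixture reverse kernels with moving components}\label{sec:upper}

With fixed components, as in \cite{ihaj}, the output is a mixture of the last step's components whatever $T$ is. To profit from the horizon we let the network propose $m$ clean signals and take
\begin{equation}\label{eq:kernel}
p_t=\frac1m\sum_{i=1}^m r_t^{\,u_{t,i}(c,\,y_{t-1})} .
\end{equation}

\subsection{Stepwise soft covering}

Let $\imath_t:=\log\bigl(r_t^U(Y_t)/r_t^\star(Y_t)\bigr)$ be the information about $U$ revealed at step $t$.

\begin{lemma}[Soft covering]\label{lem:cover}
For every $\pi^\star\in\cP_{D,\sigma}$, every schedule and every $s\in(0,1]$, there are measurable maps $u_{t,i}$ such that
\[
\E^\star\KL(r_t^\star\,\|\,p_t)\le\Cc D^{3/2}\sigma^{-2}\bigl(m^{-s}\,\E^\star e^{s\imath_t}\bigr)^{1/2}.
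\]
\end{lemma}

\begin{proof}
Draw $U_1,\dots,U_m$ independently from the law of $U$ given $(C,Y_{t-1})$ and use them in \eqref{eq:kernel}. Put $\xi_i=r_t^{U_i}(Y_t)/r_t^\star(Y_t)$ and $x=\frac1m\sum_i\xi_i$. Given $(C,Y_{t-1},Y_t)$, the $\xi_i$ are i.i.d.\ with mean one. Bayes' rule gives $\E\xi_1^{1+s}=\E^\star e^{s\imath_t}$. Let $x'\le x$ be the average of the $\xi_i\one\{\xi_i\le m\}$. Its conditional bias lies in $[0,1]$, so the bias--variance decomposition gives
\[
\E(1-x)_+^2\le\E(1-x')^2\le\E\,\xi_1\one\{\xi_1>m\}+\tfrac1m\E\,\xi_1^2\one\{\xi_1\le m\}\le m^{-s}\,\E\xi_1^{1+s}.
\]
The density $r_t^\star$ is bounded by the common maximum of the densities $r_t^u$. By Jensen's inequality,
\[
\log\frac1x\le\frac1{2m}\sum_i\bigl|Z_t'+\sqrt{\gamma_t}\,(U-U_i)\bigr|^2 .
\]
The right side has $L^2$ norm at most $\Cc D^{3/2}\sigma^{-2}$, by \eqref{eq:power} and $\gamma_t\le\sigma^{-2}$. The expected KL error is $\E\log(1/x)$, and $\log(1/x)\le(1-x)_+(1+\log_+(1/x))$. Cauchy--Schwarz now gives the bound on average over the $U_i$. Finally, write each $U_i$ as a measurable function of $(C,Y_{t-1})$ and an independent uniform variable, and fix these variables at values that do no worse than the average.
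\end{proof}

\subsection{Explicit error rates}

\begin{proposition}[Ambient dimension]\label{prop:upper}
Take the schedule $\sigma_t=\sigma^{t/T}$. For every $\pi^\star\in\cP_{D,\sigma}$, all $T,m\ge1$ and all $s\in(0,\frac12]$, some model of the form \eqref{eq:kernel} has
\[
\EK\le\UK\le\frac{\Cc TD^2}{\sigma^2}\exp\Bigl[-\frac s2\Bigl(\log m-\frac{H}{(1-s)T}\Bigr)\Bigr].
\]
\end{proposition}

\begin{proof}
Let $\jmath_t=\log(r_t^U/r_t^0)(Y_t)$ and $r=s/(1-s)\le1$. If $U$ is standard Gaussian, \eqref{eq:bridge} shows that $\jmath_t$ has the form in \eqref{eq:mgf} with $\kappa=\kappa_t$ and $B=H/T$. In general, a Gaussian integral shows that $\E[e^{r\jmath_t}\mid U,Y_{t-1}]$ is a constant times $\exp(\theta|\Xi_t(U)|^2)$, where $\theta=\kappa_tr(1+r)/(2+2r\kappa_t)>0$. Given $U$, we have $\Xi_t(U)\sim\cN(\sigma_{t-1}U,b_{t-1}^2\Id)$. Hence $\E[e^{r\jmath_t}\mid U]$ is a nondecreasing function of $|U|$, and \eqref{eq:power} gives $\E^\star e^{r\jmath_t}\le4De^{r(1+r)H/T}$. By H\"older's inequality,
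\[
\E^\star e^{s\imath_t}
=\E^\star\Bigl[e^{s\jmath_t}\Bigl(\frac{r_t^0}{r_t^\star}(Y_t)\Bigr)^s\Bigr]
\le\bigl(\E^\star e^{r\jmath_t}\bigr)^{1-s}\le4D\exp\frac{sH}{(1-s)T}.
\]
Apply Lemma~\ref{lem:cover} and sum over $t$.
\end{proof}

The next statement uses a covering notion of intrinsic dimension, as in \cite{ccdr}.

\begin{proposition}[Intrinsic dimension]\label{prop:intrinsic}
Suppose that $|U|^2\le D$ and that, for each $c$, the support of $U$ given $C=c$ is covered by at most $e^{\fd}$ balls of radius $\sigma\sqrt{\fd}$. Let $\Lambda=\log(1+D/(\fd\sigma^2))$ and $T\ge128\Lambda$. For a schedule depending only on $(D,\fd,\sigma,T)$, some model of the form \eqref{eq:kernel} has
\[
\EK\le\UK\le\Cc TD^{3/2}\sigma^{-2}\,e^{192\,\fd\Lambda/T}\,m^{-1/2}.
\]
\end{proposition}

The proof is in \S\ref{sec:pf-intrinsic}.

\begin{remark}[Neural parameterization]
Changing $u_{t,i}$ to $u'_{t,i}$ changes $\log p_t(Y_t)$ by at most the sum over $i$ of the changes in $\frac12|Z_t'+\sqrt{\gamma_t}(U-u_{t,i})|^2$. So $\UK$ is continuous under $L^2$ perturbations of these maps. For Euclidean contexts they can therefore be ReLU networks, at an arbitrarily small additional error.
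\end{remark}

\section{Zipf targets and lower bounds for arbitrary architectures}\label{sec:lower}

The lower bounds hold already without a context, so we drop $C$.

\subsection{The hard target}

\begin{definition}[Latent model]
A \emph{latent model} is a law $\lambda$ for $U$ together with a kernel $W(\dd x\mid u)=\ell(u,x)\,\pi^0(\dd x)$, where $\pi^0=\int W(\cdot\mid u)\,\lambda(\dd u)$. It \emph{carries $I$ nats}, for $I\ge2$, if
\[
\Prob\bigl(\log\ell(U,X)<I\bigr)\le1/I\qquad\text{when }U\sim\lambda,\ X\sim W(\cdot\mid U).
\]
\end{definition}

The \emph{Gaussian latent model} has $\lambda=\pi^0=\cN(0,\Id)$ and $W(\cdot\mid u)=\cN(\sqrt{1-\sigma^2}\,u,\sigma^2\Id)$. Apply Chernoff's bound to \eqref{eq:mgf} with $B=H$. For $H\ge100$, this model carries
\begin{equation}\label{eq:I}
I=H-2\sqrt{H\log H}\ \ge H/2
\end{equation}
nats, and we always use this value for it.

Fix a latent model and an architecture. Let $\E^0$ refer to the forward path with $U\sim\lambda$ and $X\sim W(\cdot\mid U)$. Let $r_t^0$ be the law of $Y_t$ given $(h_{t-1},a_t)$, and $r^u_t$ its law given in addition $U=u$. Put $\ell_t(u):=\E^0[\ell(u,X)\mid h_t]$. This is the density of the law of $h_t$ given $U=u$ with respect to its unconditional law. Thus
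\[
\ell_0=1,\qquad\int\ell_t(u)\,\lambda(\dd u)=1,\qquad \ell_{t-1}(u)\,r_t^u=\ell_t(u)\,r_t^0 .
\]
Under any action rule, the path law is the sum over the $|\cA|^T$ constant action sequences of their path laws, each restricted to the histories consistent with the rule. In particular, the same functions $\ell_t,r_t^0,r_t^u$ of the history serve for all rules.

For a model, let $x_t$ be the density of the absolutely continuous part of $p_t$ with respect to $r_t^0$, evaluated at $Y_t$. Put $G_t=x_1\cdots x_t$, so that $G_0=1$ and $\E^0G_t\le1$.

\begin{definition}[Zipf target]
Let $I_0=I-\log I$, $N=\lfloor e^{I_0}\rfloor$, $L=\sum_{j\le N}1/j$ and $w_j=1/(jL)$. For independent $u_1,\dots,u_N\sim\lambda$, set
\[
\pi_\bu:=\sum_{j=1}^Nw_j\,W(\cdot\mid u_j).
\]
\end{definition}

Note that $1\le I/2\le I_0\le L\le I_0+1$. We write $\E_\bu$ for the expectation over the atoms. The theorems below are vacuous unless $T\le I$ and $\log P\le I$, which we assume. Define
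\[
\rho:=\log(\Cc_0PI^5),
\]
where the absolute constant $\Cc_0$ is fixed in \S\ref{sec:pf-hidden}. Atom $j$ is \emph{hidden} at time $t$ if $\ell_t(u_j)<je^{-\rho}$, and \emph{visible} otherwise. The next lemma says that no member of the head can tell the hidden atoms from their average.

\begin{lemma}[Hidden atoms average out]\label{lem:hidden}
Fix $t$ and an $I^2$-Lipschitz map $\psi:[0,1]\to[0,1]$. For each $z=(h_{t-1},a_t)$, let $\omega_j=w_j\ell_{t-1}(u_j)\one_j$, where the indicator $\one_j$ depends only on $(z,j,u_j)$ and vanishes unless atom $j$ is hidden at time $t-1$. Let $\mathcal F_z$ consist of one given function $f_0(j,u,y)\in[0,1]$ and all functions
\[
y\mapsto\psi\Bigl(\min\Bigl\{1,\ s\,\frac{\dd p}{\dd r_t^0}(y)\Bigr\}\Bigr),\qquad s>0,\quad p\in\mathcal Q_z .
\]
Define
\[
\Delta_t(z):=\sup_{f\in\mathcal F_z}\Bigl|\sum_j\omega_j\,r_t^{u_j}f(j,u_j,\cdot)-\E_\bu\sum_j\omega_j\,r_t^{u_j}f(j,u_j,\cdot)\Bigr| .
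\]
Then $\E_\bu\sup\E^0\Delta_t\le10/I^2$, where the supremum is over all action rules.
\end{lemma}

The proof is in \S\ref{sec:pf-hidden}.

\subsection{The path error}

\begin{theorem}[Lower bound for every architecture]\label{thm:gap}
Fix an architecture with $T$ steps and size $P$, and a latent model carrying $I$ nats. With probability at least $1/2$ over $\bu$, every model for the target $\pi_\bu$ has
\[
\UK\ \ge\ \frac{(I-T\log P)_+^2}{2IT}-\Cc\log I .
\]
\end{theorem}

\begin{proof}
For an index $j$ and a point $u$, let $\tau$ be the first $t\in\{0,\dots,T\}$ with $\ell_t(u)\ge je^{-\rho}$, and let $\tau=T$ if there is none. Define the overshoot
\[
O:=\min\bigl\{I,\log_+(\ell_\tau(u)/j)\bigr\}
=\sum_{t=1}^T\one\{\tau\ge t\}\min\bigl\{I,\log_+(\ell_t(u)/j)\bigr\}.
\]
Apply Lemma~\ref{lem:hidden} with $\psi$ the identity, $\one_j=\one\{\tau\ge t\}$ evaluated at $(j,u_j)$, and $f_0=\min\{1,I^{-1}\log_+(\ell_t(u)/j)\}$. By Markov's inequality, with probability at least $1/2$ we have $\sum_t\sup\E^0\Delta_t\le20/I$. Fix such a $\bu$ and any model with $\UK<\infty$.

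\emph{Step 1: a comparison law.}
Under $\E^\star$, draw $J\sim w$ and put $U=u_J$. Under $\E^0$, draw $J\sim w$ independently of $U\sim\lambda$ and of the path. In both cases use the model's action rule, and evaluate $\tau,O,\ell_t$ at $(J,U)$. For any $f\in\mathcal F_z$ chosen as a function of $z$, the definition of $\ell_{t-1}$ gives
\[
\bigl|\E^\star[\one\{\tau\ge t\}f(J,U,Y_t)]-\E^0[\one\{\tau\ge t\}f(J,U,Y_t)]\bigr|\le\E^0\Delta_t .
\]
Take first $f=f_0$ and then $f=\min\{1,G_{t-1}x_t/(TI)\}$. Summing over $t$ yields
\begin{equation}\label{eq:transfer}
\E^\star O\ge\E^0O-20,
\qquad
\Prob^\star(G_\tau\ge TI)\le\sum_{t=1}^T\frac{\E^0G_t}{TI}+\frac{20}I\le\frac{21}I .
\end{equation}

\emph{Step 2: the model loses the overshoot.}
The log-likelihood ratio of the two paths is $\mathcal L=\log\bigl(\sum_jw_j\ell_T(u_j)/G_T\bigr)$, and $\UK=\E^\star\mathcal L$. Since $\E^\star e^{-\mathcal L}\le1$, we have $\UK\ge\E^\star\mathcal L_+-1$. Keeping only the term $j=J$,
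\[
\mathcal L\ge\log\frac{\ell_\tau}{J}-\log L-\log G_\tau-\log\Pi,
\qquad
\Pi:=\prod_{t>\tau}\frac{x_t\,\ell_{t-1}}{\ell_t}.
\]
Given $J$, the time $\tau$ is a stopping time and each factor of $\Pi$ has conditional mean at most one. Hence $\Prob^\star(\Pi\ge I)\le1/I$. By \eqref{eq:transfer}, $\mathcal L_+\ge O-\log(LTI^2)$ outside an event of probability at most $22/I$. Since $O\le I$,
\begin{equation}\label{eq:loss}
\UK\ge\E^0O-\Cc\log I .
\end{equation}

\emph{Step 3: the overshoot is large.}
Under $\E^0$, condition on $U$ and the path, and suppose that $\log\ell_T\ge I$. This has probability at least $1-1/I$. Put $M_t=\min\{I_0,\max_{s\le t}\log\ell_s\}$, so that $0=M_0\le\dots\le M_T=I_0$. Let $R\in(M_{t-1}+\rho+1,M_t)$ and $j=\lfloor e^R\rfloor$. Then $R-1<\log j\le R$. For this index we therefore have $\tau=t$ and $O\ge M_t-R$. The set of $R$ giving a particular $j$ has length at most $1/j=Lw_j$. The average of $O$ over $J$ is thus at least
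\[
\frac1L\sum_{t=1}^T\frac{(M_t-M_{t-1}-\rho-1)_+^2}{2}\ \ge\ \frac{I_0}{I_0+1}\,\fg(I_0/T,\rho+1),
\]
by convexity. Since $\fg(x,\cdot)\le x/2$, it follows that $\E^0O\ge\fg(I_0/T,\rho+1)-1$. The function $\fg$ is $1$-Lipschitz in each argument. So \eqref{eq:loss} gives $\UK\ge\fg(I/T,\log P)-\Cc\log I$, which is the claim.
\end{proof}

\subsection{The samples of a trained model}

A large path error does not by itself imply bad samples. For trained models we prove this separately, using only a weak consequence of training.

\begin{definition}[Trained model]\label{def:trained}
A model is \emph{$\eta$-trained} if, for every $\alpha\in(0,1)$,
\[
\sum_{t=1}^T\E^\star\eta_t\le\eta,\qquad\text{where }\ \eta_t:=\Bigl(\int\log\bigl(1-\alpha+\alpha/x_t\bigr)\,\dd r_t^\star\Bigr)_+ .
\]
\end{definition}

The sum is the decrease of $\UK$ obtained by replacing $p_t$ with $(1-\alpha)p_t+\alpha r_t^0$ at the histories where this helps. Suppose the head is closed under this operation. Then every model whose loss is finite and within $\eta$ of the infimum is $\eta$-trained. An example is the head of $m$ free Gaussians together with the component $r^0_t$, with free weights. For OU noising and the Gaussian latent model, $r_t^0$ is just one more Gaussian.

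For $\eps\in(0,1)$ let $\pi_{\eps,\bu}:=(1-\eps)\pi^0+\eps\pi_\bu$. Let $d_\eta(\eps,\bu)$ be the infimum of $\TV(\hat\pi,\pi_{\eps,\bu})$ over the models that are $\eta$-trained for this target, with value $1$ if there are none.

\begin{theorem}[Lower bound for samples]\label{thm:samples}
Fix an architecture without feedback, a latent model carrying $I$ nats, and $\eta\ge0$. Put $\Upsilon:=T(\log P+\Cc_1\log I)/I$, where $\Cc_1$ is a large absolute constant.
\begin{enumerate}[label=(\roman*)]
\item If $\Upsilon\le1-\zeta$ with $\zeta>0$, then for some $\eps$,
\[
\E_\bu\,d_\eta(\eps,\bu)\ge\cc\zeta^4-\Cc\eta/\zeta-3/I .
\]
\item For the Gaussian latent model and OU noising with any schedule, for some $\eps$,
\[
\E_\bu\,d_\eta(\eps,\bu)\ge1-\Cc(\Upsilon+\eta)^{1/3}.
\]
\end{enumerate}
\end{theorem}

By \emph{exact DDPM} we mean the sampler of \cite{ho} with variances $\beta_t$ and exact scores: $p_t$ is the Gaussian with the mean of $r_t^\star$ and covariance $\beta_t\Id$. The first kernel may also be replaced by $\cN(0,\Id)$, which covers the usual initialization with a terminal mismatch.

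\begin{theorem}[DDPM]\label{thm:ddpm}
Take the Gaussian latent model and any schedule with $T$ steps. For some $\eps$, the output of exact DDPM for the target $\pi_{\eps,\bu}$ satisfies
\[
\E_\bu\TV(\hat\pi,\pi_{\eps,\bu})\ge1-\Cc\,(T/H)^{1/4}.
\]
\end{theorem}

These theorems are proved in \S\ref{sec:pf-samples} and \S\ref{sec:pf-ddpm}.

\section{Main threshold theorem and consequences}\label{sec:main}

We first check that the hard targets belong to the class covered by the upper bound.

\begin{lemma}\label{lem:class}
In the Gaussian latent model, with probability at least $1-1/(4D)$, the target $\pi_\bu$ and all the targets $\pi_{\eps,\bu}$ belong to $\cP_{D,\sigma}$.
\end{lemma}

\begin{proof}
The processes $x\mapsto\one\{|u_j|^2>x\}/\Prob(|Z|^2>x)$ are independent nonnegative martingales of mean one. Doob's maximal inequality, applied to their average with weights $w_j$, gives \eqref{eq:power} with the stated probability. Mixing with $\lambda$ preserves \eqref{eq:power}.
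\end{proof}

\begin{theorem}[Sharp step--component threshold]\label{thm:main}
Fix $\sigma,\zeta\in(0,1)$. Let $D\to\infty$ with $T=o(D/\log D)$ and arbitrary $m=m(D)$, and recall that $H=D\log(1/\sigma)$.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Above the threshold.} Suppose $T\log m\ge(1+\zeta)H$. Under OU noising with $\sigma_t=\sigma^{t/T}$, every $\pi^\star\in\cP_{D,\sigma}$ has a model with $m$-component Gaussian-mixture kernels such that
\[
\EK\le\UK\le D^{-\omega(1)},
\]
uniformly in the target. Hence any model within $\eta$ of the optimal loss, over a head containing these kernels, has $\EK\le\eta+o(1)$.

\item \textbf{Below the threshold: path error.} Suppose $T\log m\le(1-\zeta)H$. For every architecture with $T$ steps and size $P\le mD^{O(1)}$, there is $\pi^\star\in\cP_{D,\sigma}$ for which every model has
\[
\UK\ge\bigl(\tfrac12\zeta^2-o(1)\bigr)\frac HT\longrightarrow\infty .
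\]
This includes mixtures of $m$ Gaussians with arbitrary covariances, under any forward process on $\R^D$.

\item \textbf{Below the threshold: samples.} If the architecture in (ii) is without feedback, then for each $\eta\ge0$ there is $\pi^\star\in\cP_{D,\sigma}$ for which every $\eta$-trained model has
\[
\TV(\hat\pi,\pi^\star)\ge\cc\zeta^4-\Cc\eta/\zeta-o(1).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We have $H/T=\omega(\log D)$. For (i), use Proposition~\ref{prop:upper} with $1/(1-s)=1+\zeta/2$. For (ii) and (iii), take the Gaussian latent model. By \eqref{eq:I}, $I=(1-o(1))H$ and $T(\log P+\Cc_1\log I)\le(1-\zeta+o(1))I$. The events in Theorem~\ref{thm:gap} and Lemma~\ref{lem:class} intersect, which proves (ii). For (iii), apply Theorem~\ref{thm:samples}(i) with $\zeta/2$. Since $0\le d_\eta\le1$, restricting to the event of Lemma~\ref{lem:class} lowers its expectation by at most $1/(4D)$.
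\end{proof}

\begin{corollary}[Complete failure far below the threshold]\label{cor:fail}
Let $H\to\infty$ and take OU noising with any schedules.
\begin{enumerate}[label=(\roman*)]
\item If $T=o(H)$, then exact DDPM has $\TV(\hat\pi,\pi^\star)\to1$ for some targets in $\cP_{D,\sigma}$.
\item If $T\log(mDH)=o(H)$ and $\eta=o(1)$, then for some targets in $\cP_{D,\sigma}$, all $\eta$-trained models with $m$-component Gaussian-mixture kernels have $\TV(\hat\pi,\pi^\star)\to1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:ddpm} and~\ref{thm:samples}(ii) with Markov's inequality and Lemma~\ref{lem:class}.
\end{proof}

\begin{remark}[Below the threshold, one Gaussian has the optimal order]
Take $m=1$ and $u_{t,1}=\E[U\mid C,Y_{t-1}]$ in \eqref{eq:kernel}, and put $e_t=\E|U-\E[U\mid C,Y_t]|^2$. The error at step $t$ is $\gamma_te_{t-1}/2-\E^\star\imath_t$. The derivative of mutual information in the signal-to-noise ratio is half the minimum mean squared error \cite{gsv}, so $\E^\star\imath_t\ge\gamma_te_t/2$. For $\sigma_t=\sigma^{t/T}$ we have $\gamma_t\le2H/(DT\sigma^2)$, and \eqref{eq:power} gives $e_0\le\Cc D$. Summing gives $\UK\le\Cc H/(\sigma^2T)$. So the order $H/T$ in Theorem~\ref{thm:main}(ii) is exact: a subcritical mixture improves the worst case by at most a constant factor.
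\end{remark}

\begin{remark}[The intrinsic dimension is the right parameter]
Place the Gaussian latent variable in a subspace of dimension $D'$ and condition it on $|U|^2\le D'$, an event of probability at least $1/2$. This at most doubles $\pi^0$ and the tail probabilities, so the model carries $(1-o(1))D'\log(1/\sigma)$ nats as $D'\to\infty$. Its support satisfies Proposition~\ref{prop:intrinsic} with $\fd=D'\log(3/\sigma)$. For $\sigma\le1/2$, Theorem~\ref{thm:gap} shows that bounded path error requires $T\log(P\fd)\ge\cc\,\fd$. Thus Proposition~\ref{prop:intrinsic} is optimal up to logarithmic factors.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

A reverse step with a head of size $P$ can be relied on to convey about $\log P$ nats, and Gaussian mixtures attain this rate. The exponential cost of the mixture in \cite{ihaj} can therefore be divided among the steps, and it is governed by an intrinsic dimension. In the worst case, no choice of forward process or kernel family improves the exchange.

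Three questions remain. The first is whether Theorem~\ref{thm:samples} holds with feedback, as Theorem~\ref{thm:gap} does. The second is the exact error when $T\gtrsim D/\log D$, where our logarithmic terms dominate. The third is which structural conditions on data exclude the unpredictable transitions of the Zipf target and so permit few steps with small heads.

\appendix

\section{Technical proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:intrinsic}}\label{sec:pf-intrinsic}

Put $S_t=\sigma_t^{-2}-1$, and choose the schedule so that $S_t+\fd/D$ is a geometric sequence. Its ratio is at most $e^{\Lambda/T}\le1+2\Lambda/T$, so
\begin{equation}\label{eq:increment}
\gamma_t\le\frac{128\Lambda}{T}\cdot\frac{S_{t-1}+\fd/D}{64}.
\end{equation}
Fix the context. Let $U'$ be a conditionally independent copy of $U$ given $Y_{t-1}$. Jensen's inequality and a Gaussian integral give
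\[
\E e^{\imath_t}\le\E\,\frac{r_t^U}{r_t^{U'}}(Y_t)=\E\exp\bigl(\gamma_t|U-U'|^2\bigr).
\]

Write $S=S_{t-1}$, so that $Y_{t-1}/\sigma_{t-1}=\sqrt S\,U+Z_{t-1}$. Let $\hat U$ be the center $v$ of the cover that minimizes $|Y_{t-1}/\sigma_{t-1}-\sqrt S\,v|$. Let $\bar U$ be a center nearest to $U$, and put $a=\sqrt S(U-\bar U)$, so that $|a|^2\le\fd$. For a center $v$, put $d=\sqrt S(U-v)$. Then
\begin{align*}
\Prob(\hat U=v\mid U)&\le\E\bigl[e^{(|Z_{t-1}+a|^2-|Z_{t-1}+d|^2)/4}\mid U\bigr]\\
&=e^{(|a|^2-|d|^2)/4+|a-d|^2/8}\le e^{5|a|^2/8-|d|^2/16},
\end{align*}
using $|a-d|^2\le3|a|^2+\frac32|d|^2$. Summing over centers gives $\E\exp(S|U-\hat U|^2/16)\le e^{2\fd}$. The same holds for $U'$. Cauchy--Schwarz and $|U-U'|^2\le4D$ now give
\[
\E\exp\Bigl(\frac{S+\fd/D}{64}\,|U-U'|^2\Bigr)\le e^{3\fd}.
\]
By \eqref{eq:increment} and Jensen's inequality, $\E e^{\imath_t}\le e^{384\fd\Lambda/T}$. Average over the context and apply Lemma~\ref{lem:cover} with $s=1$. \qed

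\subsection{Proof of Lemma~\ref{lem:hidden}}\label{sec:pf-hidden}

\paragraph{Rounding.}Fix $z$ and let $k=\lceil I^4\rceil$. We can write $s\,\dd p/\dd r_t^0=\sum_{i\le m}\varrho g_i$, with $g_i\in\mathcal G_z$ and a fixed function $\varrho\ge0$. Round each $\min\{1,\varrho g_i\}$ up to a multiple of $1/(mk)$. This changes the corresponding member of $\mathcal F_z$ by at most $I^{-2}$. On $N$ points, each rounded summand is determined by $Nmk$ threshold comparisons.

Let $\widetilde{\mathcal F}$ consist of the rounded members, $f_0$ and the constant $1$. By Sauer's lemma it has at most $e^K:=(Nmk+1)^{mV}+2$ restrictions to any $N$ points. Since $\log N$ and $\log m$ are at most $I$, we can fix $\Cc_0$ so that
\[
K':=\Cc_0PI\ge K+\log2+T\log|\cA| .
\]
Define $\widetilde\Delta$ like $\Delta_t$, with $\widetilde{\mathcal F}$ in place of $\mathcal F_z$. We have $\E_\bu\sum_j\omega_j\le1$ and hence $\sum_j\omega_j\le1+\widetilde\Delta$. Therefore $\Delta_t\le2\widetilde\Delta+2I^{-2}$.

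\paragraph{An exponential moment.}
The $\omega_j$ are independent and lie in $[0,e^{-\rho}]$, where $e^{-\rho}=1/(K'I^4)$. Put $\theta=K'I^2/2$, so that $\theta e^{-\rho}\le1/2$ and $4\theta^2e^{-\rho}=K'$. Draw $y_j\sim r_t^{u_j}$ independently, and independent random signs $\epsilon_j$. Jensen's inequality over the $y_j$, followed by symmetrization \cite{vw}, gives
\[
\E_\bu e^{\theta\widetilde\Delta}
\le\E\exp\Bigl(2\theta\sup_{f\in\widetilde{\mathcal F}}\Bigl|\sum_j\epsilon_j\omega_jf(j,u_j,y_j)\Bigr|\Bigr)
\le2e^K\,\E_\bu\exp\Bigl(2\theta^2\sum_j\omega_j^2\Bigr)\le2e^{K+K'}.
\]
The last step uses $e^{2\theta^2\omega_j^2}\le1+4\theta^2e^{-\rho}\omega_j$.

\paragraph{Uniformity over action rules.}
The law of $z$ under any rule is dominated by the sum of its laws under the $|\cA|^T$ constant action sequences, and those laws do not depend on $\bu$. Two applications of Jensen's inequality give
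\[
\E_\bu\sup\E^0\widetilde\Delta\le\theta^{-1}\log\bigl(2|\cA|^Te^{K+K'}\bigr)\le2K'/\theta=4/I^2 .
\]
Together with $\Delta_t\le2\widetilde\Delta+2I^{-2}$, this proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:samples}}\label{sec:pf-samples}

Put $\delta=1-\eps$ and $E=\bigcup_j\{x:\ell(u_j,x)\ge e^I\}$. Markov's inequality and the definition of $I$ give
\begin{equation}\label{eq:E}
\pi^0(E)\le Ne^{-I}\le1/I,\qquad \E_\bu\,\pi_{\eps,\bu}(E)\ge\eps-1/I .
\end{equation}
We show that a trained model gives $E$ too little mass. For $0<\alpha\le1/2$ define
\[
\phi(x):=\frac{1-x}{\alpha+(1-\alpha)x}\in\Bigl[-\frac1{1-\alpha},\frac1\alpha\Bigr],
\qquad
\bar\phi_t:=r_t^0\phi(x_t).
\]
Adding and subtracting $x_t-1$ shows that
\begin{equation}\label{eq:phibar}
\bar\phi_t=(1-\alpha)\int\frac{(1-x_t)^2}{\alpha+(1-\alpha)x_t}\,\dd r_t^0+\bigl(1-r_t^0x_t\bigr)\ge0,
\qquad
r_t^0\phi(x_t)^2\le\frac{2\bar\phi_t}{\alpha}.
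\end{equation}
The next lemma plays the role of subadditivity of the Hellinger distance \cite{jayram}. Its constant tends to one with $\alpha\to0$, which the sharp threshold requires.

\begin{lemma}\label{lem:escape}
Every model satisfies
\[
\hat\pi(E)\le2\pi^0(E)+\frac{1+3\alpha}{1-\alpha}\sum_t\E^0\bar\phi_t .
\]
\end{lemma}

\begin{proof}
Let $\Theta(g)=g$ on $[0,1]$ and $\Theta(g)=2-1/g$ on $[1,\infty)$. Then $2-1/g\le\Theta(g)\le\min\{g,2\}$ and $0\le g\Theta'(g)\le1$. Put
\[
\mathcal R=\Theta(g)+g\Theta'(g)(x-1)-\Theta(gx).
\]
If $g\ge1$, then $\mathcal R\le(x-2+1/x)/g$. If $g<1$, then $\mathcal R=gx-\Theta(gx)\le x-\Theta(x)$. In both cases $\mathcal R\le(1-x)^2/x$. Also $\mathcal R\le2$ when $x\le1$. Use the first bound for $x\ge1/4$ and the second for $x<1/4$ to obtain
\[
\mathcal R\le(1+3\alpha)\frac{(1-x)^2}{\alpha+(1-\alpha)x}.
\]
By \eqref{eq:phibar}, $\Theta(G_{t-1})-\E^0[\Theta(G_t)\mid h_{t-1}]\le\frac{1+3\alpha}{1-\alpha}\bar\phi_t$. Sum over $t$, and note that
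\[
1-\hat\pi(E)\ge\E^0[G_T\one\{Y_T\notin E\}]\ge\E^0\Theta(G_T)-2\pi^0(E).\qedhere
\]
\end{proof}

In the rest of this subsection assume $\alpha,\eps\ge1/I$.

\paragraph{The hidden part.}
Let $\Phi(v)=\sum_{j>e^v}w_j$. The inequality $\sum_{x<j\le y}1/j\le1+\log(y/x)$ gives
\begin{equation}\label{eq:Phi}
|\Phi(v)-\Phi(v')|\le(1+|v-v'|)/L .
\end{equation}
Under $\E^0$ put
\[
i_t=\log\ell_t(U),\qquad F_t=\Phi(i_t+\rho),\qquad
\chi_t^2=\Var^0\bigl(\E^0[F_{t-1}\mid h_t]\,\big|\,h_{t-1}\bigr).
\]
Let $\omega_j=w_j\ell_{t-1}(u_j)\one\{j\text{ hidden at time }t-1\}$. For a fixed function $f(y)$,
\[
\E_\bu\sum_j\omega_j\,r_t^{u_j}f=\E^0[F_{t-1}f(Y_t)\mid h_{t-1}].
\]
We have $|\phi'|\le I^2$ and $|\phi(x)-\phi(\min\{x,I\})|\le4/I$. Apply Lemma~\ref{lem:hidden} with $\psi(v)=(\phi(Iv)+2)/(2I)$, $s=1/I$ and $f_0=1$. It provides a variable $\Delta_t'\ge0$, not depending on the model, with $\E_\bu\E^0\Delta_t'\le\Cc/I$ and
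\begin{equation}\label{eq:hiddenpart}
\sum_j\omega_j\,r_t^{u_j}\phi(x_t)\ge\E^0[F_{t-1}\phi(x_t)\mid h_{t-1}]-\Delta_t'\ge-\chi_t\sqrt{2\bar\phi_t/\alpha}-\Delta_t' .
\end{equation}
For the last inequality, write the expectation as a product of nonnegative means plus a covariance, and use \eqref{eq:phibar}.

\paragraph{The visible part.}
Let $\mathcal V_t$ be the sum of $w_j\ell_{t-1}(u_j)$ over the atoms visible at time $t-1$. Write $\ell=\ell_{t-1}(U)$. Truncating term by term and changing measure,
\begin{equation}\label{eq:visible}
\E_\bu\E^0\min\{\mathcal V_t,I^2\}\le\E^0\sum_{j\le\ell e^\rho}\min\{w_j,I^2/\ell\}\le\frac{2+\rho+\log(I^2L)}L .
\end{equation}
The last bound follows by splitting the sum at $j=\ell/(I^2L)$.

\paragraph{Use of training.}
With $\mathcal Z_t=\delta+\eps\sum_jw_j\ell_{t-1}(u_j)$, Bayes' rule reads
\begin{equation}\label{eq:bayes}
\mathcal Z_t\,r_t^\star=\delta r_t^0+\eps\sum_jw_j\ell_{t-1}(u_j)\,r_t^{u_j}.
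\end{equation}
The inequality $\log y\ge1-1/y$ gives $\log(1-\alpha+\alpha/x)\ge\alpha\phi(x)$, so $r_t^\star\phi(x_t)\le\eta_t/\alpha$. By \eqref{eq:hiddenpart} and \eqref{eq:bayes},
\[
\delta\bar\phi_t\le\frac{\mathcal Z_t\eta_t}{\alpha}+\frac{\eps\mathcal V_t}{1-\alpha}+\eps\Delta_t'+\eps\chi_t\sqrt{2\bar\phi_t/\alpha}.
\]
The last term is at most $\alpha\delta\bar\phi_t+\eps^2\chi_t^2/(2\alpha^2\delta)$. Since $\bar\phi_t\le1/\alpha\le\eps I^2$, we may also truncate $\mathcal V_t$ at $I^2$. Hence
\[
(1-\alpha)\delta\,\bar\phi_t\le\frac{\mathcal Z_t\eta_t}{\alpha}+\frac{\eps}{1-\alpha}\bigl(\min\{\mathcal V_t,I^2\}+\Delta_t'\bigr)+\frac{\eps^2\chi_t^2}{2\alpha^2\delta}.
\]
Only the first term on the right depends on the model, and $\sum_t\E^0\mathcal Z_t\eta_t=\sum_t\E^\star\eta_t\le\eta$. By \eqref{eq:visible}, $L\ge I-\log I$ and $\log P\le I$, the expectations of the brackets sum to at most $\Upsilon$ when $\Cc_1$ is large. Put $\Gamma=\sum_t\E^0\chi_t^2$. Lemma~\ref{lem:escape} and \eqref{eq:E} give
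\begin{equation}\label{eq:master}
\E_\bu\,d_\eta(\eps,\bu)\ge\eps-\frac3I-\frac{(1+\Cc\alpha)\,\eps\Upsilon}{\delta}-\frac{\Cc\eta}{\alpha\delta}-\frac{\Cc\eps^2\Gamma}{\alpha^2\delta^2}.
\end{equation}

\paragraph{Proof of (i).}
We first show that $\Gamma\le\Cc$. Put
\[
\bar F_t=\min_{s\le t}F_s,\qquad A_t=\E^0[\bar F_t\mid h_t],\qquad B_t=\E^0[\bar F_{t-1}\mid h_t].
\]
Then $0\le A_t\le B_t\le1$ and $\E^0[B_t\mid h_{t-1}]=A_{t-1}$. Consequently
\[
\sum_t\E^0\Var^0(B_t\mid h_{t-1})=\sum_t\E^0(B_t^2-A_{t-1}^2)\le1+2\sum_t\E^0(\bar F_{t-1}-\bar F_t)\le3 .
\]
Given $U$, the process $1/\ell_t(U)$ is a supermartingale, so $\E^0e^{i_s-i_t}\le1$ for $s\le t$. Hence $\E^0(\max_{s\le t}i_s-i_t)\le\log T$ for $t<T$. By \eqref{eq:Phi},
\[
\E^0(F_t-\bar F_t)^2\le\E^0(F_t-\bar F_t)\le(1+\log T)/L .
\]
It follows that $\Gamma\le6+2T(1+\log T)/L\le\Cc$, because $\Upsilon\le1$.

Take $\alpha=\cc_0\zeta$ and $\eps=\alpha^3$ for a small absolute constant $\cc_0$. The right side of \eqref{eq:master} is then at least $\eps(\zeta-\Cc\alpha)-3/I-\Cc\eta/\alpha$. This proves (i) with $\cc=\cc_0^3/2$. If $\eps<1/I$, the claimed bound is negative and there is nothing to prove.

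\paragraph{Proof of (ii).}
Under OU noising, $i_t=D\log(1/\sigma_t)+\frac12(|Y_t|^2-|Z_t|^2)$, so \eqref{eq:mgf} gives $\Var^0i_t\le2H$. By \eqref{eq:Phi}, for every $v\in\R$,
\begin{equation}\label{eq:varF}
\Var^0\Phi(i_t+v)\le2(1+2H)/L^2\le\Cc/H .
\end{equation}
Thus $\Gamma\le\Cc T/H\le\Cc\Upsilon$. Use \eqref{eq:master} with $\alpha=1/2$ and $\delta=(\Upsilon+\eta)^{1/3}$. We may assume $\delta\le1/2$, since otherwise the claim is trivial. \qed

\subsection{Proof of Theorem~\ref{thm:ddpm}}\label{sec:pf-ddpm}

Take $\delta=1-\eps=(T/H)^{1/4}$, which we may assume is at most $1/2$, and take $\alpha=1/2$. By \eqref{eq:bridge} and \eqref{eq:bayes}, $p_t$ is $r_t^0$ translated by $\sqrt{\beta_t}\,s_t$, where
\[
s_t=\frac{\eps\sqrt{\kappa_t}}{\mathcal Z_t}\sum_jw_j\ell_{t-1}(u_j)\,\Xi_t(u_j),\qquad\mathcal Z_t\ge\delta .
\]
We have $\bar\phi_t\le2$. By \eqref{eq:phibar}, also
\[
\bar\phi_t\le2\int(1-\sqrt{x_t})^2\,\dd r_t^0=4\bigl(1-e^{-|s_t|^2/8}\bigr)\le|s_t|^2/2 .
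\]
If the first kernel is $\cN(0,\Id)$, then $\bar\phi_1=0$.

Let $\theta=\delta\sqrt{TH}$ and fix $h_{t-1}$. Since $\ell_{t-1}$ has mean one under $\lambda$, the probability over $\bu$ that $\ell_{t-1}(u_j)\ge\theta j$ for some $j$ is at most $1/\theta$. Otherwise the sum in $s_t$ equals
\[
\Sigma_t=\sum_jw_j\ell_{t-1}(u_j)\one\{\ell_{t-1}(u_j)<\theta j\}\,\Xi_t(u_j),
\]
a sum of independent vectors. Its mean is $\E^0[F\,\Xi_t(U)\mid h_{t-1}]$, where $F=\Phi(i_{t-1}-\log\theta)$. Since $\Xi_t(U)$ is conditionally standard Gaussian, this mean has squared norm at most $\Var^0(F\mid h_{t-1})$. With $\ell=\ell_{t-1}(U)$, the second moments of the summands add up to
\[
\E^0\Bigl[|\Xi_t(U)|^2\,\ell\sum_{j>\ell/\theta}w_j^2\ \Big|\ h_{t-1}\Bigr]\le\frac{2\theta D}{L^2},
\]
because $\sum_{j>x}j^{-2}\le2/x$. Now use \eqref{eq:varF} and $\sum_tD\kappa_t\le2H$:
\[
\sum_t\E_\bu\E^0\bar\phi_t\le\frac{2T}\theta+\frac1{2\delta^2}\Bigl(\frac{4\theta H}{L^2}+\frac{\Cc T}H\Bigr)\le\Cc\delta .
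\]
Lemma~\ref{lem:escape} and \eqref{eq:E} finish the proof. \qed

\section{Example: Token Sequences under Random Masking}\label{sec:tokens}

This example shows that the whole function $\fg$ in Theorem~\ref{thm:gap} is sharp, and not only the point where it vanishes.

\subsection{Setup and minimax error}

Let $\cX=\{1,\dots,A\}^D$, and now put $H=D\log A\ge2$. For an architecture, let $\mathcal W$ be the supremum over all targets of the infimum of $\UK$ over its models.

\begin{theorem}[Random masking is minimax optimal]\label{thm:tokens}
Every architecture on $\cX$ with $T$ steps and size $P$ has
\[
\mathcal W\ge\fg(H/T,\log P)-\Cc\log H .
\]
For $T\ge2$ and $m\ge1$ there is a masking architecture without feedback, whose head consists of mixtures of $m$ product laws, with
\[
\mathcal W\le\fg\bigl(H/(T-1),\log m\bigr)+2\log A .
\]
\end{theorem}

The latter architecture has size at most $\Cc mDA$. So the two bounds differ only by one step and an additive $O(\log(DA))$.

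\subsection{Proof of Theorem~\ref{thm:tokens}}

\paragraph{Lower bound.}
The latent model with $\lambda$ uniform on $\cX$ and $X=U$ carries $H$ nats. Apply Theorem~\ref{thm:gap}.

\paragraph{The architecture.}
Let $n=\lceil D/(T-1)\rceil$ and $k=\lfloor\log m/\log A\rfloor$. The seed is a uniform ordering of the coordinates and an independent uniform offset $o\in\{0,\dots,n-1\}$. Give the $i$th coordinate in the ordering the rank $1+((i+o)\bmod n)$, and begin a new block at each coordinate of rank one. There are at most $T$ blocks. Each step unmasks one block, and any remaining steps repeat the state.

Within a block, draw the tokens of rank at most $k$ from their true joint conditional law. Given these, draw the other tokens independently from their true conditional marginals. This kernel is a mixture of at most $A^k\le m$ product laws.

\paragraph{The error.}
Following \cite{licai,ccl,lz}, let $f(i)$ be the entropy of token $i+1$ given the first $i$ tokens, the ordering and the context. By exchangeability, the decrements $d_i=f(i-1)-f(i)$ are nonnegative, and their sum is at most $\log A$. If token $i'$ is drawn given only the first $l$ tokens, it contributes
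\[
f(l)-f(i'-1)=\sum_{l<i<i'}d_i
\]
to $\UK$. Thus $d_i$ is counted only if position $i$ has rank $r>k$, and then at most $n-r$ times. The rank of each position is uniform, so
\[
\UK\le\frac{\log A}{n}\sum_{k<r\le n}(n-r)\le\fg(n\log A,\,k\log A).
\]
Finally, $n\log A$ is within $\log A$ of $H/(T-1)$, and $k\log A$ is within $\log A$ of $\log m$. The claim follows because $\fg$ is $1$-Lipschitz in each argument. \qed

\begin{thebibliography}{99}
\small

\bibitem{sohl} J. Sohl-Dickstein, E. Weiss, N. Maheswaranathan and S. Ganguli, Deep unsupervised learning using nonequilibrium thermodynamics, ICML (2015).

\bibitem{ho} J. Ho, A. Jain and P. Abbeel, Denoising diffusion probabilistic models, NeurIPS (2020).

\bibitem{smd} Y. Li, B. van Breugel and M. van der Schaar, Soft mixture denoising: beyond the expressive bottleneck of diffusion models, ICLR (2024).

\bibitem{gms} H. Guo et al., Gaussian mixture solvers for diffusion models, NeurIPS (2023).

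\bibitem{gabbur} P. Gabbur, Improved DDIM sampling with moment matching Gaussian mixtures, preprint (2023).

\bibitem{di4c} S. Hayakawa, Y. Takida, M. Imaizumi, H. Wakaki and Y. Mitsufuji, Distillation of discrete diffusion through dimensional correlations, ICML (2025).

\bibitem{ihaj} N. Ishtiaque, S. A. Haque, K. A. Alam and F. Jahara, Universality of Gaussian-mixture reverse kernels in conditional diffusion, arXiv:2604.13470 (2026).

\bibitem{benton} J. Benton, V. De Bortoli, A. Doucet and G. Deligiannidis, Nearly $d$-linear convergence bounds for diffusion models via stochastic localization, ICLR (2024).

\bibitem{liyan} G. Li and Y. Yan, $O(d/T)$ convergence theory for diffusion probabilistic models under minimal assumptions, ICLR (2025).

\bibitem{ccdr} F. Chen, S. Chewi, C. Daskalakis and A. Rakhlin, High-accuracy sampling for diffusion models and log-concave distributions, arXiv:2602.01338 (2026).

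\bibitem{jiao} Y. Jiao, Y. Zhou and G. Li, Optimal convergence analysis of DDPM for general distributions, preprint (2025).

\bibitem{xunprice} Z. Xun and E. Price, Query lower bounds for diffusion sampling, arXiv:2604.10857 (2026).

\bibitem{settling} F. Chen, S. Chen, S. Chewi, J. Lu, L. Wang and M. S. Zhang, Settling the query complexity of diffusion model sampling, arXiv:2612.31494 (2026).

\bibitem{wangzhang} S. Wang and X. Zhang, Score accuracy and the query complexity of diffusion sampling, arXiv:2612.27482 (2026).

\bibitem{chenwang} S. Chen and L. Wang, Parallelism, critical windows, and separations among diffusion language models, arXiv:2609.20539 (2026).

\bibitem{licai} G. Li and C. Cai, A convergence theory for diffusion language models: an information-theoretic perspective, preprint (2025).

\bibitem{ccl} S. Chen, K. Cong and J. Li, Optimal inference schedules for masked diffusion models, preprint (2025).

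\bibitem{lz} H. Lavenant and G. Zanella, Error bounds and optimal schedules for masked diffusions with factorized approximations, preprint (2025).

\bibitem{wyner} A. D. Wyner, The common information of two dependent random variables, IEEE Trans. Inf. Theory 21 (1975).

\bibitem{hanverdu} T. S. Han and S. Verd\'u, Approximation theory of output statistics, IEEE Trans. Inf. Theory 39 (1993).

\bibitem{cuff} P. Cuff, Distributed channel synthesis, IEEE Trans. Inf. Theory 59 (2013).

\bibitem{flamich} G. Flamich, M. Havasi and J. M. Hern\'andez-Lobato, Compressing images by encoding their latent representations with relative entropy coding, NeurIPS (2020).

\bibitem{theis} L. Theis, T. Salimans, M. D. Hoffman and F. Mentzer, Lossy compression with Gaussian diffusion, preprint (2022).

\bibitem{vw} A. W. van der Vaart and J. A. Wellner, \emph{Weak Convergence and Empirical Processes}, Springer (1996), Sections 2.3 and 2.6.

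\bibitem{gsv} D. Guo, S. Shamai and S. Verd\'u, Mutual information and minimum mean-square error in Gaussian channels, IEEE Trans. Inf. Theory 51 (2005).

\bibitem{jayram} T. S. Jayram, Hellinger strikes back: a note on the multi-party information complexity of AND, APPROX--RANDOM (2009).

\end{thebibliography}

\end{document}
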